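# Minimax-Optimal Atom Placement for Categorical Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Categorical distributional reinforcement learning is normally run on equally spaced atoms. We ask where the atoms should go when the finite set of reward values is known and the transitions are not. The answer depends on the arithmetic of the rewards. With horizon $H=(1-\gamma)^{-1}$, equal spacing needs order $H^{3/2}$ atoms to guarantee constant Wasserstein error, even for binary rewards. We prove that the best grid needs order $H^{4/3}$ atoms for rational rewards, and order $H^{(3d+1)/(2d+1)}$ when the rewards span a $d$-dimensional space over $\mathbb Q$. The latter holds for all algebraic and almost all real reward sets. For rational rewards we determine the optimal error at every atom budget polynomial in $H$, outside constant-factor windows around $H^2,H^3,\dots$. Across each window, the error falls by a power of $H$. The new grids require no change to the algorithm and preserve its near-minimax sample complexity.

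## 1 Introduction

The categorical approach to distributional reinforcement learning represents each return distribution by probabilities on a fixed grid of atoms (Bellemare et al., 2017). Rowland et al. (2024) showed that its fixed point solves a linear system. They also proved that solving this system for an empirical model is statistically near-optimal, with a sample size independent of the number of atoms. The number of atoms does, however, set the size of the system.

Their theory uses equally spaced atoms. In their experiments, it helps to fit the endpoints of the grid to the smallest and largest reward. In their setting *all* reward values are known before any transition is sampled. Can this knowledge be used to place the interior atoms better?

There is reason to expect that it cannot. Even with rewards in $\{0,1\}$, the return can lie anywhere in $[0,H]$, and equal spacing minimises the worst-case error of one projection. We show that equal spacing is nevertheless suboptimal by a polynomial factor. We construct *resonant grids*, which every Bellman back-up maps almost into themselves, and prove that no grid improves on them by more than a constant factor.

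The optimal rate is governed by the number of rationally independent reward values. For rational rewards, such as clipped or goal-indicator rewards, it also has a sequence of abrupt transitions. For example, increasing the budget from $cH^2$ to $CH^2$ atoms divides the optimal error by order $H^{1/6}$.

## 2 Background

Consider a Markov reward process (MRP) with finite state space $\mathcal X$, transition matrix $P$, rewards $r:\mathcal X\to[0,1]$ and discount $\gamma$. We assume $H=(1-\gamma)^{-1}\ge3$. Let $\eta^*(x)$ be the law of the discounted return from $x$. The back-up map
$$f_r(z)=r+\gamma z=z+r-z/H \tag{1}$$
sends $[0,H]$ into itself and moves no point of it by more than $1$. The family $\eta^*$ is the fixed point of
$$(\mathcal T\eta)(x)=\sum_yP(y|x)\,(f_{r(x)})_\#\eta(y).$$
The Wasserstein distance $w_1$ and the Cramér distance $\ell_2$ are the $L^1$ and $L^2$ distances between CDFs. We write $\|s\|$ for the distance from $s\in\mathbb R$ to the nearest integer.

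### 2.1 Categorical dynamic programming

A *grid* is a finite set $\mathcal Z\subset[0,H]$ containing $0$ and $H$. The categorical projection $\Pi$ sends $\delta_y$ to the distribution with mean $y$ on the two atoms neighbouring $y$, and is extended linearly. Equivalently, it replaces a CDF by its average on each gap between atoms (Rowland et al., 2018). It therefore does not increase $w_1$, and $\Pi\mathcal T$ is a $\gamma$-contraction in the maximum of $w_1$ over states. Its fixed point is denoted $\eta_{\mathcal Z}$.

### 2.2 Direct computation with a generative model

The direct categorical fixed-point algorithm (DCFP) computes $\eta_{\mathcal Z}$ from a linear system with $|\mathcal X|(|\mathcal Z|-1)$ unknowns. Its derivation does not need equal spacing. *Model-based DCFP* applies it to the empirical transition matrix formed from $N$ sampled transitions per state.

**Theorem 2.1** (Rowland et al., 2024, Theorem 5.1). *Let $0<\varepsilon<\sqrt H$ and $0<\delta<1$. There is $N=O(H^3\varepsilon^{-2}\,\mathrm{polylog}(|\mathcal X|/\delta))$ such that, on any sufficiently fine equally spaced grid, model-based DCFP has $w_1$-error at most $\varepsilon$ at all states with probability at least $1-\delta$.*

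## 3 Atom placement with known reward values

Fix a finite reward set $\mathcal R$, normalised so that $\{0,1\}\subseteq\mathcal R\subset[0,1]$. For instance, rewards $\{-1,0,1\}$ become $\{0,\frac12,1\}$.

**Definition 3.1.** The worst-case error of a grid and the minimax error with $m$ atoms are
$$\operatorname{err}(\mathcal Z)=\sup\ \max_x w_1(\eta_{\mathcal Z}(x),\eta^*(x)),\qquad \mathcal E(m)=\inf_{|\mathcal Z|\le m}\operatorname{err}(\mathcal Z).$$
The supremum is over all finite MRPs with discount $\gamma$ and rewards in $\mathcal R$.

Throughout, implicit constants depend only on $\mathcal R$ and, where it appears, the integer $k$.

For equal spacing, the Cramér bound of Rowland et al. (2018) gives error $O(H^{3/2}/\sqrt m)$, and summing successive projection errors gives $O(H^2/m)$. To compare against equal spacing fairly, we need its exact order.

**Proposition 3.2.** *For every $\mathcal R$ and every $m\ge2H$, the equally spaced grid with $m$ atoms has $\operatorname{err}\asymp H^{3/2}/m$.*

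The possible improvement depends on the additive group generated by $\mathcal R$. Let $\beta=(\beta_1,\dots,\beta_d)$ be a $\mathbb Z$-basis of this group. We call $d$ the *rank* of $\mathcal R$.

**Definition 3.3.** The set $\mathcal R$ is *regular* if, for some $\kappa\in(0,1]$, we have $|a\cdot\beta|\ge\kappa|a|_\infty^{-d}$ for all non-zero $a\in\mathbb Z^d$.

Rational reward sets are regular of rank one. All algebraic reward sets are regular, since Schmidt (1970) proves such an inequality with any exponent greater than $d-1$ in place of $d$. Almost every set $\{0,1,r_2,\dots,r_d\}$ is regular, by the Borel–Cantelli lemma.

## 4 Resonant grids

### 4.1 The rounding chain

Given an atom $Z_0$ and a sequence $(r_t)$ in $\mathcal R$, define the *rounding chain*
$$Y_t=f_{r_t}(Z_t),\qquad Z_{t+1}\sim\Pi\delta_{Y_t}.$$
Let $v(y)$ be the variance of $\Pi\delta_y$. It is enough to control this variance on average over short blocks.

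**Lemma 4.1.** *Suppose that each atom $z$ has an integer $n(z)\in[1,H]$ such that, for $Z_0=z$ and every reward sequence, $\mathbb E\sum_{t<n(z)}v(Y_t)\le\lambda n(z)$. Then $\operatorname{err}(\mathcal Z)\le2\sqrt{\lambda H}$.*

The variance is small if the grid contains lattices that the back-ups nearly preserve. Additional atoms do no harm.

**Lemma 4.2.** *Let $0<\xi_0\le\dots\le\xi_n$. Suppose that, almost surely, for each $t<n$:*

1. *$\mathcal Z$ contains every point of $\xi_{t+1}^{-1}\mathbb Z\cap[0,H]$ within distance $1/\xi_0$ of $Y_t$;*
2. *$\|\xi_{t+1}Y_t-\xi_tZ_t\|\le\theta$.*

*Then $\mathbb E\sum_{t<n}v(Y_t)\le\xi_0^{-2}(\frac14+n\theta)$.*

### 4.2 Grids from simultaneous approximation

By (1), near $z=Hu$ a back-up is almost a translation by $r-u$. Suppose the rewards are binary and $|u-p/q|\le q^{-2}$. Both translations then send $q^{-1}\mathbb Z$ to within $q^{-2}$ of itself. The rounding variance is therefore $O(q^{-3})$, compared with order $q^{-2}$ for a typical translation.

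We exploit this by choosing a different lattice in each part of $[0,H]$. The lattices overlap, so that no reward sequence can force frequent changes of lattice.

For an integer $1\le b\le H$, divide $[0,H]$ into $\lfloor H/b\rfloor$ closed *cells* of equal length. This length lies in $[b,2b]$. For a cell $I$, let $I^+$ be the set of points of $[0,H]$ within distance $2b$ of $I$. The constant $A$ below is fixed in Lemma B.2.

> **Algorithm 1: resonant grid with parameters $Q,b$.** Start from $\{0,H\}$. For each cell $I$:
>
> 1. Find the least integer $\ell\ge0$ for which some $u\in I/H$ and some real $\xi$ satisfy
> $$2^\ell Q\le\xi\le2^{\ell+1}Q,\qquad\max\{\|\xi\beta_1\|,\dots,\|\xi\beta_d\|,\|\xi u\|\}\le A4^\ell/b.\tag{2}$$
> 2. Add the atoms $I^+\cap\xi^{-1}\mathbb Z$.

**Proposition 4.3.** *Let $\mathcal R$ be regular of rank $d$, and let $1\le b\le\min\{Q^{1/d},(H/Q)^{1/2}\}$. Algorithm 1 gives a grid with $O(HQ)$ atoms and error $O(Q^{-1}\sqrt{H/b})$.*

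### 4.3 Grids that follow the contraction

Algorithm 1 stops helping at $H^2$ atoms, where the contraction by $\gamma$ matters even within one step. Beyond this point we use a sequence of lattices, each $\gamma$ times the previous one.

Including all of them everywhere would be too expensive. However, if $\mathcal R\subset D^{-1}\mathbb Z$ for a positive integer $D$, then each back-up rotates $Dz$ modulo $1$ by about $-Du$, whatever the reward. The fractional part of $Dz$ thus records elapsed time, and each lattice is needed only on a small set.

> **Algorithm 2: clocked grid with integer parameters $k\ge2$ and $S,b\ge1$.** Put $h=H-1$, $a_{k-1}=S$, $a_{i-1}=\lceil ha_i\rceil$ for $i=k-1,\dots,1$, and $\xi=Da_0$. Start from $\{0,H\}$. For each cell $I$:
>
> 1. Choose $u\in I/H$ and coprime integers $p,q$ with $1\le q\le b$ and $|Du-p/q|\le1/(qb)$, taking $q$ as large as possible. Put $M=\lceil\sqrt{b/q}\,\rceil$.
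> 2. For $j=1,\dots,2q$, add the points of $(M\xi\gamma^{-j})^{-1}\mathbb Z$ that lie in
> $$V_j=\{y\in I^+:\|Dy+jp/q\|\le(4D+4)/q\}.$$

Step 1 is possible by Dirichlet's approximation theorem.

**Proposition 4.4.** *Let $\mathcal R\subset D^{-1}\mathbb Z$ and $Sb^{k+1}\le H$, and put $Q=SH^{k-1}$. Algorithm 2 gives a grid with $O(HQ)$ atoms and error $O(Q^{-1}\sqrt{H/b})$.*

## 5 Minimax analysis

Our main results show that both constructions are optimal.

**Theorem 5.1.** *Let $\mathcal R$ be regular of rank $d$. There is $c>0$ such that, for $2H\le m\le cH^2$,*
$$\mathcal E(m)\asymp\frac{H^{3/2}}m\,\max\left\{\Big(\frac Hm\Big)^{1/(2d)},\Big(\frac m{H^2}\Big)^{1/4}\right\}.$$

**Theorem 5.2.** *Let $\mathcal R\subset\mathbb Q$ and $k\ge2$. There are $c,C>0$ such that, for $CH^k\le m\le cH^{k+1}$,*
$$\mathcal E(m)\asymp\frac{H^{3/2}}m\,\Big(\frac m{H^{k+1}}\Big)^{1/(2k+2)}.$$

In each case the second factor is the gain over equal spacing. For rational rewards, large $H$ and each $k\ge2$, the theorems give
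$$\mathcal E(cH^k)\asymp H^{3/2-k},\qquad\mathcal E(CH^k)\asymp H^{3/2-k-1/(2k+2)}.$$
These are the transitions described in the introduction.

**Corollary 5.3.** *Let $\mathcal R$ be regular of rank $d$. There are $c,C>0$ such that, for $CH^{-1/2}\le\varepsilon\le cH^{1/2}$, the smallest grid with $\operatorname{err}\le\varepsilon$ has size of order*
$$H\,(H/\varepsilon^2)^{d/(2d+1)}+(H/\varepsilon)^{4/3}.$$
*On such a grid, model-based DCFP with the sample size of Theorem 2.1 has error at most $3\varepsilon$ at all states, with probability at least $1-\delta$.*

**Extensions.** The upper bounds are proved for each reward sequence, by an $L^2$ coupling. They therefore also hold for random rewards with values in $\mathcal R$, and in 2-Wasserstein distance. The lower bounds in both theorems hold for any linear projection that sends $\delta_y$ to a probability distribution on $\mathcal Z$ with mean $y$. Appendix F treats $m\le2H$ and shows that regularity cannot be dropped.

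### 5.1 Structure of the proofs of Theorems 5.1 and 5.2

The upper bounds come from Section 4. The lower bounds have three steps.

**Measuring spread.** We track $g(\mu)=\int F_\mu(1-F_\mu)=\frac12\mathbb E|X-X'|$, where $X,X'\sim\mu$ are independent. Mixing and projection both increase $g$ by at least a multiple of a squared Cramér distance.

**Lemma 5.4.** *For finitely supported $\mu,\nu$:*

- *(a) $g(\frac{\mu+\nu}2)=\frac12g(\mu)+\frac12g(\nu)+\frac14\ell_2^2(\mu,\nu)$.*
- *(b) If $\nu$ dominates $\mu$ in convex order, then $g(\nu)\ge g(\mu)+\ell_2^2(\mu,\nu)$.*
- *(c) For increasing affine maps $f,\tilde f$, we have $\ell_2^2(f_\#\mu,\tilde f_\#\mu)\ge\sum_z\mu(z)^2|f(z)-\tilde f(z)|$.*

**Branching between nearly equal returns.** A *word* is a non-empty sequence $\sigma=(r_1,\dots,r_n)$ in $\mathcal R$. Write $f_\sigma=f_{r_1}\circ\dots\circ f_{r_n}$. Consider an MRP that repeatedly branches between two words with nearly the same effect. Its true return is concentrated, but its categorical approximation spreads out unless there are many atoms nearby.

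**Proposition 5.5.** *Let $1\le b\le H$, $K=\lfloor H/b\rfloor$, $\tau>0$ and $L\ge\max\{\operatorname{err}(\mathcal Z),\tau\sqrt K\}$. Let $\sigma_i,\sigma_i'$, for $0\le i<K$, be words of length at most $b$. Given $y_0\in[0,H]$, put*
$$y_{i+1}=\tfrac12\big(f_{\sigma_i}(y_i)+f_{\sigma'_i}(y_i)\big),\qquad W_i=[y_i-8L,y_i+8L]\cap[0,H].$$
*If $\tau\le|f_{\sigma_i}-f_{\sigma_i'}|\le4\tau$ on $W_i$ for each $i<K$, then*
$$\frac1K\sum_{i<K}|\mathcal Z\cap W_i|\ge\frac{K\tau}{512L}.$$

For two words of equal length, $f_\sigma-f_{\sigma'}$ is constant, and averaging over $y_0$ gives the following.

**Corollary 5.6.** *If two words of the same length $b\le H$ satisfy $|f_\sigma-f_{\sigma'}|\equiv\tau$ with $0<\tau<2^{-15}H/m$, then $\mathcal E(m)^2\ge2^{-16}\tau H^2/(mb)$.*

**Finding short words.** It remains to find short words whose effects differ by a small multiple of the average spacing $H/m$. Reordering zeros and ones in the Prouhet–Thue–Morse pattern gives Theorem 5.2 and the second term in Theorem 5.1. Changing how often each reward occurs gives the first term, which is where the rank enters.

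## 6 Conclusion

With a known, regular reward set, equal spacing is polynomially suboptimal. The best grid follows rational approximations to the rewards and to $z/H$, and is as sample-efficient as a fine equally spaced grid.

These results concern orders of growth. We have not optimised constants or run experiments, and make no claim about the gain at a particular discount factor. The behaviour inside the windows $m\asymp H^k$ remains open, as does the rate beyond $H^2$ atoms when $d\ge2$.

# Appendices

Appendix A discusses related work, and Appendix B collects the number theory. Appendices C and D prove the results of Sections 4 and 5.1. Appendix E proves the main theorems and Proposition 3.2, and Appendix F gives two extensions.

## A Related work

**Categorical approximation error.** The analyses we know of bound the error through the largest gap between atoms. The Cramér bound of Rowland et al. (2018) leads to $O(H^3/\varepsilon^2)$ atoms for Wasserstein accuracy $\varepsilon$, the budget used by Kaya and Hashemi (2026). Rowland et al. (2024) state their theorem with $O(H^2/\varepsilon^2)$ atoms. Bellemare et al. (2023, Chapter 5) and Gerstenberg et al. (2024) develop bounds by summing projection errors. Chang et al. (2026) learn the support of a categorical critic. We are not aware of earlier work that uses the arithmetic of the rewards to place atoms.

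**Other representations.** Bringas Miranda et al. (2026) show that $O(H/\varepsilon)$ moments, followed by a reconstruction step, give accuracy $\varepsilon$. Moment recursions are not categorical updates and fall outside our lower bounds. Corollary 5.3 shows that no common grid matches this budget when $\varepsilon=o(\sqrt H)$. Boker and Henzinger (2014) study the state cost of approximately determinising discounted-sum automata.

**Sources of the techniques.** The view of $\Pi$ as random rounding appears in Bellemare et al. (2023). Pagès and Wilbertz (2012) optimise grids for this operation applied to a single distribution. The square-root accumulation of unbiased errors, used in Lemma 4.1 and the upper bound of Proposition 3.2, is standard in numerical analysis (Connolly et al., 2021).

The sets $V_j$ form an approximate Rokhlin tower for a rotation, and the words in Appendix E.2 are Prouhet's (1851). Lemma 5.4 is elementary, and part (b) rests on the energy-distance identity (Székely, 2003). The recursion for $g$ is modelled on the comparison of local and global squared-Cramér variation by Rowland et al. (2024), who use it for a statistical upper bound.

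## B Number-theoretic results

We use two classical theorems in dimension $d+1$ (Barvinok, 2002; Cassels, 1959).

- **Khinchin's flatness theorem.** There is $\Lambda$, depending only on $d$, such that any convex body $B$ without integer points satisfies $\max_{x\in B}a\cdot x-\min_{x\in B}a\cdot x\le\Lambda$ for some non-zero integer vector $a$.
- **Minkowski's second theorem.** For an origin-symmetric convex body $B$, let $\lambda_i$ be the least $\lambda$ such that $\lambda B$ contains $i$ linearly independent integer vectors. Then $\lambda_1\cdots\lambda_{d+1}\operatorname{vol}(B)\le2^{d+1}$.

In this appendix $\mathcal R$ is regular of rank $d$. For $n,s>0$, let $U(n,s)$ be the set of $u\in[0,1]$ such that $|a\cdot(\beta,u)|\le s$ for some $a\in\mathbb Z^{d+1}$ with $0<|a|_\infty\le n$.

**Lemma B.1.** *If $n^ds<\kappa$, then $U(n,s)$ has measure $O(n^ds)$.*

*Proof.* The set is empty if $n<1$, so assume $n\ge1$, which gives $s<1$. Write $a=(a',j)$. Regularity excludes $j=0$, so by symmetry we may take $1\le j\le n$. Each $a$ contributes an interval of length $2s/j$. This interval meets $[0,1]$ only if $|a'\cdot\beta|\le j+1$. Fixing all but one coordinate of $a'$ shows that there are $O(n^{d-1}j)$ such $a'$. Summing over $j$ gives the result. ∎

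**Lemma B.2.** *There is $A>0$ such that, if $b^d\le Q$ and $\ell\ge0$, the set of $u\in[0,1]$ for which (2) has no solution $\xi$ has measure $O(8^{-\ell})$.*

*Proof.* For such a $u$, the body
$$\{\xi(\beta,u)+e:\ 2^\ell Q\le\xi\le2^{\ell+1}Q,\ |e|_\infty\le A4^\ell/b\}$$
has no integer point. By flatness, some integer vector $a\ne0$ satisfies
$$2^\ell Q\,|a\cdot(\beta,u)|+2A4^\ell|a|_1/b\le\Lambda .$$
Hence $u\in U(n,s)$ with $n=\Lambda b/(2A4^\ell)$ and $s=\Lambda/(2^\ell Q)$. We have $n^ds\le\Lambda^{d+1}(2A)^{-d}8^{-\ell}$. Choose $A$ with $\Lambda^{d+1}(2A)^{-d}<\kappa$ and apply Lemma B.1. ∎

**Lemma B.3.** *There are constants $A_1,A_2\ge1$ with the following property. Let $n\ge1$ and $\tau=2A_1n^{-d}$. For all $u$ in a subset of $[\frac14,\frac34]$ of measure at least $\frac14$, there are words $\sigma_+,\sigma_-$ of length at most $A_2n$ such that*
$$\pm\sum_{r\text{ in }\sigma_\pm}(r-u)\in[2\tau,3\tau],$$
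*where letters are counted with multiplicity.*

*Proof.* Choose $r_0=0,r_1=1,r_2,\dots,r_d\in\mathcal R$ with $r_1,\dots,r_d$ rationally independent. Put $\omega_i=r_i-u$ and
$$B=\{x\in\mathbb R^{d+1}:|x|_\infty\le n,\ |x\cdot\omega|\le n^{-d}\}.$$
This body contains a cylinder with axis $\omega$, radius $n/2$ and height $n^{-d}/\sqrt{d+1}$. Hence $\operatorname{vol}(B)\gtrsim1$.

For a non-zero integer vector $x$, we can write $x\cdot\omega=a\cdot(\beta,u)$ with $a$ integral and $0<|a|_\infty\le C|x|_\infty$. Thus $\lambda_1\le\zeta$ implies $u\in U(C\zeta n,\zeta n^{-d})$. For a small constant $\zeta$, Lemma B.1 bounds the measure of this set by $\frac14$.

For every other $u\in[\frac14,\frac34]$, Minkowski's theorem gives $\lambda_{d+1}=O(1)$. Take $d+1$ independent integer vectors in $\lambda_{d+1}B$ and round coordinates in this basis. This shows that every translate of $A_1B$ contains an integer point, for a constant $A_1\ge1$.

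Start from the vector with all coordinates $2A_1n$. Since $\omega_0\le-\frac14$ and $\omega_1\ge\frac14$, increasing coordinate $0$ or $1$ by $O(n)$ gives a vector $x$ with $x\cdot\omega=\pm\frac52\tau$. An integer point of $x+A_1B$ has positive coordinates of size $O(n)$, and its inner product with $\omega$ is within $\tau/2$ of $\pm\frac52\tau$. Use its coordinates as the multiplicities of $r_0,\dots,r_d$. ∎

## C Proofs of results in Section 4

**Proof of Lemma 4.1.** Fix a reward sequence and a window of $\lceil H\rceil$ consecutive steps. From the start of the window, divide time into blocks, giving length $n(z)$ to a block that starts at atom $z$. The blocks that start inside the window have total length at most $2H$. Conditioning at the start of each block shows that the expected sum of $v(Y_t)$ over the window is at most $2\lambda H$.

Take $Z_0=G_0=0$ and $G_{t+1}=f_{r_t}(G_t)$. The errors $Z_{t+1}-Y_t$ are martingale differences, so
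$$\mathbb E(Z_T-G_T)^2=\sum_{t<T}\gamma^{2(T-1-t)}\,\mathbb Ev(Y_t)\le\frac{2\lambda H}{1-e^{-2}}\le4\lambda H .$$
Now let $r_0,\dots,r_{T-1}$ be the first $T$ rewards of a random trajectory from $x$, in reverse order. By linearity, $Z_T$ and $G_T$ have laws $((\Pi\mathcal T)^T\eta_0)(x)$ and $(\mathcal T^T\eta_0)(x)$, where $\eta_0\equiv\delta_0$. Let $T\to\infty$. ∎

**Proof of Lemma 4.2.** Let $\phi(s)=\|s\|(1-\|s\|)$. This function is 1-periodic and 1-Lipschitz, with values in $[0,\frac14]$. Moreover, $\phi(s)+s^2$ is affine between consecutive integers.

By condition 1, and since $0,H\in\mathcal Z$, both possible values of $\xi_{t+1}Z_{t+1}$ lie in one interval $[j,j+1]$ containing $\xi_{t+1}Y_t$, with $j$ an integer. Rounding preserves the mean, so
$$\xi_{t+1}^2v(Y_t)=\phi(\xi_{t+1}Y_t)-\mathbb E[\phi(\xi_{t+1}Z_{t+1})\mid Z_t].$$
By condition 2, $\phi(\xi_{t+1}Y_t)\le\phi(\xi_tZ_t)+\theta$. Take expectations and telescope. ∎

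Note that condition 1 at time $t$ implies $|Z_{t+1}-Y_t|\le1/\xi_0$. We use this in both inductions below.

**Proof of Proposition 4.3.** By Lemma B.2, the fraction of cells whose level exceeds $\ell$ is $O(8^{-\ell})$. A cell of level $\ell$ contributes $O(2^\ell bQ)$ atoms. The total is therefore $O(HQ)$.

Start the chain at an atom $z$ in a cell $I$ with parameters $\ell,u,\xi$. Take $n(z)=b$ and $\xi_t\equiv\xi\ge1$. If $t<b$ and $|Z_t-z|\le2t$, then every point of $[0,H]$ within $1/\xi$ of $Y_t$ is within $2t+2$ of $z$, and so lies in $I^+$. By induction, condition 1 holds throughout the block, and $|Z_t-Hu|\le4b$.

Each reward is a fixed integer combination of the $\beta_i$. Using (1), (2) and $b^2Q\le H$, we get
$$\|\xi(Y_t-Z_t)\|\le\|\xi r_t\|+\|\xi u\|+4b\xi/H=O(4^\ell/b).$$
Lemma 4.2 bounds the expected variance of the block by $O(4^\ell\xi^{-2})=O(Q^{-2})$. Apply Lemma 4.1 with $\lambda=O(Q^{-2}/b)$. ∎

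**Proof of Proposition 4.4.**

*The frequency.* The recursion defining the $a_i$ gives
$$0\le a_0h^{-i}-a_i\le\sum_{l\ge1}h^{-l}\le2/h\qquad(0\le i<k).$$
In particular $\xi\asymp Q$. Since $\gamma^{-1}=1+1/h$, we have $a_0\gamma^{-j}=\sum_i\binom jia_0h^{-i}$. For $1\le j\le2b$, it follows that
$$\|a_0\gamma^{-j}\|\le\frac2h\sum_{i<k}j^i+a_0\sum_{i\ge k}\frac{(j/h)^i}{i!}=O(Sb^k/H)=O(1/b).$$
As $Dr$ is an integer in $[0,D]$,
$$\|\xi\gamma^{-j}r\|=O(1/b)\qquad(r\in\mathcal R,\ 1\le j\le2b).\tag{3}$$

*The number of atoms.* Suppose a cell has $q\le x$. By Dirichlet's theorem and the maximality of $q$, every $u'\in I/H$ satisfies $\|q'Du'\|\le1/b$ for some positive integer $q'\le x$. The set of such $u'\in[0,1]$ has measure at most $2x/b$. For each integer $t\ge1$, the fraction of cells with $M>t$ is therefore at most $2/t^2$. So the average of $M$ over cells is $O(1)$.

Each $V_j$ is covered by $O(b)$ intervals of length $O(1/q)$. Since $\gamma^{-j}=O(1)$ and $\xi\ge h\ge q$, it contributes $O(bM\xi/q)$ atoms. Summing over $j\le2q$ and over cells gives $O(H\xi)$ atoms.

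*The variance.* Start at an atom $z\in I$. As $p,q$ are coprime, there is $0\le j<q$ with $\|Dz+jp/q\|\le1/q$. Take $n(z)=q$ and $\xi_t=M\xi\gamma^{-j-t}$. We show by induction that
$$|Z_t-z|\le2t,\qquad\|DZ_t+(j+t)p/q\|\le\frac1q+\frac{(4D+3)t}{q^2}.\tag{4}$$
Suppose (4) holds at some $t<q$, and let $y\in[0,H]$ be within $1/\xi_0$ of $Y_t$. Then
$$D(y-Z_t)+\frac pq=Dr_t+\Big(\frac pq-Du\Big)+D\Big(u-\frac{Z_t}H\Big)+D(y-Y_t).$$
The first term on the right is an integer. The other three have absolute values at most $1/(qb)$, $4Db/H$ and $1/h$. Since $b^3\le H$ and $q\le b$, these sum to at most $(4D+3)/q^2$. Hence $y$ satisfies both bounds in (4) at time $t+1$, and so $y\in V_{j+t+1}$. This gives condition 1 at time $t$. Taking $y=Z_{t+1}$ completes the induction.

Next, $\xi_{t+1}Y_t-\xi_tZ_t=\xi_{t+1}r_t$, so (3) gives condition 2 with $\theta=O(M/b)$. We have $qM/b\le2$ and $M^2\ge b/q$. Lemma 4.2 therefore bounds the expected variance of the block by $O((M\xi)^{-2})=O(q/(b\xi^2))$. Apply Lemma 4.1 with $\lambda=O(Q^{-2}/b)$. ∎

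## D Proofs of results in Section 5.1

**Proof of Lemma 5.4.** Part (a) follows by expanding $F(1-F)$ at $F=(F_\mu+F_\nu)/2$.

For (b), take independent $X\sim\mu$ and $Y\sim\nu$. Then $\ell_2^2(\mu,\nu)=\mathbb E|X-Y|-g(\mu)-g(\nu)$. The function $x\mapsto\mathbb E|x-Y|$ is convex, so $\mathbb E|X-Y|\le2g(\nu)$.

For (c), the half-lines $\{f\le t\}$ and $\{\tilde f\le t\}$ are nested. For almost every $t$, the absolute difference of the two CDFs is therefore the total mass of those $z$ for which $t$ lies between $f(z)$ and $\tilde f(z)$. Square, discard the non-negative cross terms, and integrate. ∎

**Proof of Proposition 5.5.**

*The MRP.* Since $f_0([0,H])\cup f_1([0,H])=[0,H]$, the returns of finite binary words are dense in $[0,H]$. Let stage $0$ be a deterministic path, ending in an absorbing state of reward zero, whose return is within $L$ of $y_0$.

Stage $i+1$ consists of two paths, with rewards $\sigma_i$ and $\sigma_i'$. From the end of either path, the process moves to the start of a uniformly chosen path of stage $i$. Let $G_i$ be the return from a uniformly chosen start of stage $i$, and let $\mu_i$ be the corresponding average of $\eta_{\mathcal Z}$.

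*Concentration.* Suppose first that $G_0=y_0$. Then $\mathbb EG_i=y_i$, and we can write $G_{i+1}-y_{i+1}=\alpha(G_i-y_i)+e$. Here $(\alpha,e)$ is independent of $G_i$, with $0<\alpha\le1$ and $|e|\le2\tau$. Hence $\operatorname{Var}G_i\le4\tau^2i\le4L^2$.

The actual value of $G_0$ changes $G_i$ by at most $L$. Also, $\mu_i$ is within $L$ of the law of $G_i$ in $w_1$. Thus $\int|z-y_i|\,d\mu_i\le4L$, which gives
$$g(\mu_K)\le4L,\qquad\mu_i(W_i)\ge\tfrac12.$$
With $n_i=|\mathcal Z\cap W_i|$, Cauchy–Schwarz yields $\sum_{z\in W_i}\mu_i(z)^2\ge1/(4n_i)$.

*Growth of spread.* Let $\rho,\rho'$ be the images of $\mu_i$ under $f_{\sigma_i},f_{\sigma'_i}$. The fixed-point equation gives $\mu_{i+1}=\frac12(\nu+\nu')$, where $\nu,\nu'$ result from the same back-ups with a projection after each step. Back-ups are affine and rounding preserves conditional means, so $\nu,\nu'$ dominate $\rho,\rho'$ in convex order. By Lemma 5.4,
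$$\begin{aligned}
g(\mu_{i+1})&\ge\gamma^bg(\mu_i)+\tfrac12\ell_2^2(\rho,\nu)+\tfrac14\ell_2^2(\nu,\nu')+\tfrac12\ell_2^2(\nu',\rho')\\
&\ge\gamma^bg(\mu_i)+\tfrac18\ell_2^2(\rho,\rho')\\
&\ge\gamma^bg(\mu_i)+\frac\tau{32n_i}.
\end{aligned}$$
The second line uses the triangle inequality and Cauchy–Schwarz. Since $\gamma^{bK}\ge\gamma^H\ge\frac14$,
$$4L\ge\frac\tau{128}\sum_{i<K}\frac1{n_i}\ge\frac{\tau K^2}{128\sum_{i<K}n_i}.$$
Rearranging gives the claim. ∎

**Proof of Corollary 5.6.** Let $|\mathcal Z|\le m$. Use the same pair of words at every stage, with $L=\max\{\operatorname{err}(\mathcal Z),\tau\sqrt K\}$. If $y_0$ is uniform on $[0,H]$, then $y_i$ has density at most $\gamma^{-bi}/H\le4/H$. Hence $\mathbb E|\mathcal Z\cap W_i|\le64Lm/H$.

Proposition 5.5 now gives $L^2\ge2^{-15}K\tau H/m>K\tau^2$. It follows that $L=\operatorname{err}(\mathcal Z)$. Finally, $K\ge H/(2b)$. ∎

## E Proofs of the main results

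### E.1 Upper bounds

Let $C_0$ be a sufficiently large constant. For Theorem 5.1 with $m\ge C_0H$, apply Proposition 4.3 with $Q=m/(C_0H)$ and the largest admissible integer $b$. For $2H\le m<C_0H$ the claimed rate is of order $H^{3/2}/m$, and Proposition 3.2 suffices.

For Theorem 5.2, apply Proposition 4.4 with $S=\lfloor m/(C_0H^k)\rfloor$ and $b=\lfloor(H/S)^{1/(k+1)}\rfloor$.

### E.2 Lower bounds from reordering rewards

For integers $k,s\ge1$, the polynomial
$$\Psi(x)=(1+x+\dots+x^{s-1})\prod_{i=0}^{k-1}\big(1-x^{2^is}\big)$$
has $b=2^ks$ coefficients, all equal to $\pm1$. Let $\sigma$ and $\sigma'$ be the binary words marking its positive and negative coefficients. Then $f_\sigma-f_{\sigma'}\equiv\Psi(\gamma)$. If $b\le H$, then $\tau=\Psi(\gamma)\asymp s^{k+1}/H^k$, because $1-\gamma^j\asymp j/H$ for $1\le j\le H$.

Take $s=\lfloor c_1(H^{k+1}/m)^{1/(k+1)}\rfloor$, with $c_1$ small enough that $b\le H$ and $\tau<2^{-15}H/m$. If $m\le c_1^{k+1}H^{k+1}$, then $s\ge1$ and $\tau\asymp H/m$. Corollary 5.6 gives
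$$\mathcal E(m)^2\gtrsim\frac{H^3}{m^2}\Big(\frac m{H^{k+1}}\Big)^{1/(k+1)}.\tag{5}$$
This completes Theorem 5.2. With $k=1$, it gives the second term of Theorem 5.1.

### E.3 Lower bounds from changing multiplicities

Put $Q=m/H\ge2$. It remains to prove $\mathcal E(m)^2\gtrsim HQ^{-2-1/d}$. If $Q^{1+2/d}\ge c_2H$ for a constant $c_2>0$, this follows from (5) with $k=1$. We may therefore assume that $Q^{1+2/d}/H$ is smaller than any constant we need.

With the constants of Lemma B.3, put
$$n=(2^{18}A_1Q)^{1/d},\qquad\tau=2A_1n^{-d}=2^{-17}/Q,\qquad b=2A_2n.$$
Our assumption lets us ensure $b^2/H\le\tau/2$ and $b/H\le1/1600$. Let $K=\lfloor H/b\rfloor$ and $L=\tau\sqrt K$. Suppose that some grid with at most $m$ atoms has $\operatorname{err}(\mathcal Z)\le L$.

By averaging over the set in Lemma B.3, choose $u$ in that set such that, with $y=Hu$, the window $W=[y-20L,y+20L]\cap[0,H]$ contains at most $160LQ$ atoms. Let $\sigma_\pm$ be the corresponding words. Each back-up moves a point by at most $1$, so (1) gives, for $z\in W$,
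$$\Big|f_{\sigma_\pm}(z)-z-\sum_{r\text{ in }\sigma_\pm}(r-u)\Big|\le\frac{b(b+20L)}H\le\frac{b^2}H+20\tau\sqrt{\frac bH}\le\tau .$$
Hence
$$\pm(f_{\sigma_\pm}(z)-z)\in[\tau,4\tau]\qquad(z\in W).\tag{6}$$

Take $y_0=y$. At stage $i$, use the pair $(\sigma_+,\sigma_+\sigma_+)$ if $y_i\le y$, and the pair $(\sigma_-,\sigma_-\sigma_-)$ otherwise. By (6) and induction, $y_i$ moves up in the first case and down in the second, by at most $6\tau$. Thus $|y_i-y|\le6\tau\le6L$.

For $z\in W_i$, both $z$ and $f_{\sigma_\pm}(z)$ lie in $W$. Applying (6) at $f_{\sigma_\pm}(z)$ verifies the hypothesis of Proposition 5.5. Since $W_i\subseteq W$, we obtain $160LQ\ge K\tau/(512L)$, that is, $\tau Q\ge1/81920$. This contradicts $\tau Q=2^{-17}$.

Therefore $\mathcal E(m)^2\ge\tau^2K\asymp HQ^{-2-1/d}$, completing the proof of Theorem 5.1. ∎

### E.4 Proof of Corollary 5.3

Solve the two terms of Theorem 5.1 for $m$ and use monotonicity of $\mathcal E$. The restrictions on $\varepsilon$ keep the resulting values within the range of that theorem.

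For the statistical claim, run DCFP with the same samples on $\mathcal Z$ and on an equally spaced grid. Take the latter fine enough that Theorem 2.1 applies and its worst-case error is at most $\varepsilon$. The empirical MRP has rewards in $\mathcal R$, so both outputs are within $\varepsilon$ of its exact return distributions. They are thus within $2\varepsilon$ of each other, and Theorem 2.1 gives the result. ∎

### E.5 Proof of Proposition 3.2

Let $\Delta=H/(m-1)\le1$. Since $v\le\Delta^2/4$, Lemma 4.1 gives $\operatorname{err}\le\Delta\sqrt H$.

For the lower bound, we first note that any finitely supported $\nu$ on $[0,H]$ satisfies
$$\ell_2^2(\nu,\Pi\nu)\ge\Delta^{-1}\sum_y\nu(y)^2v(y).\tag{7}$$
Indeed, a gap contributes $\Delta\operatorname{Var}F_\nu(\Theta)$ to the left side, where $\Theta$ is uniform on the gap. For $y$ in the gap, the indicators $\mathbf 1\{\Theta\ge y\}$ have variances $v(y)/\Delta^2$ and non-negative covariances.

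Suppose $\operatorname{err}\le L:=2^{-16}\Delta\sqrt H$. Put $T=\lfloor H\rfloor$ and $y_t=\gamma^ty_0$. Call $t<T$ *active* if $\|y_t/(H\Delta)\|\ge\frac18$. If $y_0$ is uniform on $[0,H]$, then $y_t/(H\Delta)$ is uniform on an interval $[0,a]$ with $a\ge\frac14$. So each $t$ is active with probability at least $\frac12$. Fix $y_0$ with at least $T/2$ active times.

Take a deterministic path with return within $L$ of $y_0$, and precede it by $T$ states of reward zero. Let $\mu_t$ be the categorical fixed point $t$ steps before the path. Then $\mu_{t+1}=\Pi(f_0)_\#\mu_t$ and $\int|z-y_t|\,d\mu_t\le2L$. At least half the mass of $\mu_t$ therefore lies on the atoms within $4L$ of $y_t$, of which there are at most $8L/\Delta+1$.

At an active time, each such atom satisfies $\|\gamma z/\Delta\|=\|z/(H\Delta)\|\ge\frac1{16}$, so $v(\gamma z)\ge\Delta^2/32$. By (7) and Lemma 5.4(b), the quantity $g(\mu_{t+1})-\gamma g(\mu_t)$ is always non-negative, and at active times it is at least $\Delta^2/(128(8L+\Delta))$. Hence
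$$2L\ge g(\mu_T)\ge\frac14\cdot\frac T2\cdot\frac{\Delta^2}{128(8L+\Delta)}.$$
This gives $L(8L+\Delta)\ge2^{-12}H\Delta^2$. But the definition of $L$ gives $L(8L+\Delta)\le9\cdot2^{-16}H\Delta^2$, a contradiction. ∎

## F Extensions

**Small budgets.** For large $H$ and $2\le m\le2H$, we have $\mathcal E(m)\asymp H/\sqrt m$, and equal spacing attains this rate. For the upper bound, $Y_t$ is within $1$ of the atom $Z_t$, so $v(Y_t)\le H/(m-1)$ and Lemma 4.1 applies. For the lower bound, use Corollary 5.6 with the one-letter words $0$ and $1$ when $m<2^{-15}H$, and (5) with $k=1$ otherwise.

**Regularity cannot be dropped.** Let $\mathcal R=\{0,\alpha,1\}$, where $\alpha\in(0,1)$ is a Liouville number. Take a sequence of fractions $p/q$ along which $\theta=|q\alpha-p|$ decays faster than every power of $q$, and put $H=\theta^{-2}$.

Compare the word of $q$ copies of $\alpha$ with a word of $p$ ones and $q-p$ zeros. Their maps differ in absolute value by $\theta+O(q^2/H)\asymp\theta$. At $m=\lfloor2^{-17}H^{3/2}\rfloor$, Corollary 5.6 gives $\mathcal E(m)\gtrsim q^{-1/2}=H^{-o(1)}$. For a regular set of the same rank, Theorem 5.1 gives $\mathcal E(m)\asymp H^{-1/8}$.
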